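\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\IExt}{\mathrm{IExt}}
\newcommand{\chk}{\mathrm{chk}}

\title{Secure Multiplex Coding with One-Pass Functions Chosen by the Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}

\allowdisplaybreaks

\begin{document}
\maketitle
\thispagestyle{plain}
\begin{abstract}
We show that secure multiplex coding of uniform messages over any discrete
memoryless broadcast channel keeps its whole capacity region when the
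eavesdropper may choose, after seeing her signal, any function of the messages
that is computable in one pass with memory below the equivocation. This
includes all collections of message bits and all linear functions up to that
size. The code runs in polynomial time, has exponentially small leakage, and
replaces the random bijection of Matsumoto and Hayashi by one explicit
bijection. If a short final segment of the messages is uniform and independent
of the rest, the same code hides every function of the rest that is fixed in
advance, under every distribution, provided that the output length plus the
min-entropy deficiency is below the same threshold. On an erasure channel,
affine encoders above the secrecy capacity reach at most half of the threshold,
even if the eavesdropper only chooses a collection of bits.
\end{abstract}
\begin{IEEEkeywords}
broadcast channel with confidential messages, information theoretic security,
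randomness extractor, secure multiplex coding
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Information theoretic security protects a message against an eavesdropper of
unlimited computing power. Its basic models are the wiretap channel
\cite{wyner75} and the broadcast channel with confidential messages (BCC)
\cite{csiszar78}. In the BCC, Alice sends a common message to Bob and Eve and a
secret message to Bob. Hiding the whole secret message generally requires
spending a part of Bob's capacity on dummy random bits.

The secure multiplex coding of Kobayashi, Yamamoto and Ogawa \cite{kyo} avoids
this expense by letting $T$ independent messages $S_1,\ldots,S_T$ mask each
other. Matsumoto and Hayashi \cite{mh11} mixed the messages by a random
bijection, bounded the leakage of every collection of them, and found the
capacity region with a common message. They later treated dependent and
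non-uniform messages \cite{hm16}. Above the secrecy capacity, Eve necessarily
learns a great deal about the string $S=(S_1,\ldots,S_T)$, so the value of the
method depends on how useless her knowledge is. These works leave three points
open.
(1) They protect collections of a fixed number of messages. The proof in
\cite{mh11} pays a factor $2^T$, which is too large near the boundary of the
region when every bit is a message. Nor does it cover sums or other statistics
that involve all the messages.
(2) The protected quantity is named before the transmission. When there are
many candidates, Eve can do better by looking at her signal first and then
selecting one that it happens to reveal.
(3) The bijection is not explicit. A random permutation has a description of
exponential size. The efficient alternative in \cite{mh11} is a random linear
bijection, and we shall see that linear maps cannot settle (1) and (2)
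together.

In this paper we settle the three points with one code. Let $(R_1,R_e,R_0)$ be
any triple of secret rate, equivocation rate and common rate in the capacity
region of a BCC with finite alphabets, with $R_e>0$. We construct
polynomial-time codes of length $n$ with rates arbitrarily close to $R_1$ and
$R_0$, and with the following properties for $r=n(R_e-\epsilon)$
(Theorem \ref{thm:main}).
\begin{itemize}
\item Let $S$ be uniform. After receiving her signal, Eve may choose any
function that can be computed in one pass over $S$ with $r$ bits of memory and
unlimited time. Her information on its value is exponentially small. No code
achieves this outside the region.
\item Let only a final segment of at most $\epsilon n$ bits be uniform and
independent of the rest. Then \emph{every} $v$-bit function of the rest that is
fixed in advance is hidden, under \emph{every} distribution of $S$ whose
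min-entropy is within $r-v$ of the maximum.
\end{itemize}
For example, over a degraded pair of binary symmetric channels, Alice can
transmit at nearly Bob's capacity with $r/n$ nearly the secrecy capacity. The
pass reads $S$ in a fixed order. For messages of a common length between
$\log^5 n$ and $o(n)$, a variant with dummy bits and superpolynomially small
leakage allows any adaptive order (Theorem \ref{thm:order}). In contrast, over
an erasure channel an affine encoder above the secrecy capacity cannot even
hide a parity chosen by Eve, and for collections of bits it loses at least half
of the threshold (Theorem \ref{thm:affine}).

The main tool is a privacy amplification theorem for a single explicit
bijection (Theorem \ref{thm:pa}). The bijection makes a source with a constant
number of independent pieces, each with enough entropy, look uniform to all
one-pass functions whose memory is slightly below the entropy of the source. We
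apply it to Eve's posterior distribution. The inverse bijection has a similar
property. We apply that to Eve's channel, which can itself be simulated in one
pass with memory close to the mutual information.

Our analysis builds on the generator and the hybrid argument of Nisan and
Zuckerman \cite{nz96}. Their generator needs uniform seeds and is not a
bijection. We arrange it as a Feistel network (cf.\ \cite{lr88}), draw the
seeds from the source itself (cf.\ \cite{grs06}), and conceal the bits that
supplied the seeds by two more rounds, which resemble alternating extraction
\cite{dp07}. Repeating a weakly secure code to obtain min-entropy is due to
Maurer and Wolf \cite{mw00}. Efficient wiretap codes based on extractors are
known \cite{cds12,btv12,chou20}, but they hide the whole message and so stay
below the secrecy capacity. Hiding all functions of a high-entropy message is
the entropic security of \cite{rw02,ds05}, which uses a shared key. Linear
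codes that protect collections of symbols appear in \cite{cohen17}, and limits
of binary linear transforms in \cite{aont15}. For mere existence, the natural
route to the first property is a union bound over a random function, as in
\cite{dss01}, but it gives no explicit code.

Section \ref{sec2} collects the known results that we use. Section \ref{sec3}
states the privacy amplification theorem, derives the capacity region from it,
and treats affine encoders. Section \ref{sec4} constructs the bijection and the
variant for an arbitrary order. Section \ref{sec5} is the conclusion.

\section{Preliminary}\label{sec2}
Logarithms are to the base 2, and all alphabets are finite. We write $\Un_k$
for a uniform random variable on $\{0,1\}^k$ that is independent of everything
else. The total variation distance between the distributions of $L$ and $L'$ is
$\Delta(L,L')\in[0,1]$. The min-entropy is $H_\infty(L)=-\log\max_x P_L(x)$,
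and $h_2$ is the binary entropy function.

\subsection{Broadcast channels with confidential messages}
Fix a memoryless channel with input $X$, Bob's output $Y$ and Eve's output $Z$.
A code of length $n$ has a stochastic encoder, which maps a secret string
$S\in\{0,1\}^k$ and a common message $E\in\{0,1\}^{k_0}$ to $X^n$. Bob decodes
$(S,E)$ from $Y^n$, and Eve decodes $E$ from $Z^n$. The error probability is
the probability that either of them fails. Unless we say otherwise, $S$ and $E$
are uniform and independent. We only consider triples with $0\le R_e\le R_1$
and $R_0\ge0$.

\begin{theorem}\label{thm:ck}\cite{csiszar78}
Let $\mathcal{R}$ be the closure of the set of $(R_1,R_e,R_0)$ for which some
sequence of codes has vanishing error probability, $\liminf k/n\ge R_1$,
$\liminf k_0/n\ge R_0$ and $\liminf H(S|Z^n)/n\ge R_e$. Then $\mathcal{R}$
consists of the triples satisfying
\begin{align*}
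R_0&\le\min[I(U;Y),I(U;Z)],\\
R_0+R_1&\le I(V;Y|U)+\min[I(U;Y),I(U;Z)],\\
R_e&\le I(V;Y|U)-I(V;Z|U)
\end{align*}
for some Markov chain $U\to V\to X\to YZ$.
\end{theorem}

Taking the messages to be bit strings loses nothing. Indeed, restrict a message
set to a random subset whose size is the largest possible power of two. This at
most doubles the error probability, and it lowers the equivocation by at most
one bit on average.

\subsection{Error correction and channel simulation}
\begin{proposition}\label{prop:ecc}\cite{justesen72,forney66}
(a) For every $\epsilon>0$ there is $\mu>0$ such that, for all large $m$, there
is a linear map $\chk$ from $m$ bits to at most $\epsilon m$ bits with the
following property. Any $x$ can be recovered from $\chk(x)$ and any word within
Hamming distance $\mu m$ of $x$.
(b) Every discrete memoryless channel of positive capacity has codes of half
that rate with exponentially small maximal error probability.
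All these maps and decoders run in polynomial time.
\end{proposition}

In (a), $\chk$ is the syndrome map of an asymptotically good code of high rate.
The next result is the strong functional representation lemma.

\begin{proposition}\label{prop:sfrl}\cite{sfrl18}
For any pair $(A,Q)$ there are a random variable $\Gamma$ with a finite
alphabet, independent of $A$, and a function $\zeta$ such that
$(A,\zeta(A,\Gamma))$ has the distribution of $(A,Q)$ and
\[
H(\zeta(A,\Gamma)|\Gamma)\le I(A;Q)+\log(I(A;Q)+1)+4.
\]
\end{proposition}

\subsection{Randomness extractors}
\begin{definition}
A map $\Ext:\{0,1\}^{k'}\times\{0,1\}^d\to\{0,1\}^\ell$ is called an
\emph{$(\ell,t)$-extractor} if every $L$ on $\{0,1\}^{k'}$ with
$H_\infty(L)\ge2\ell$ satisfies
\[
\mathbf{E}_\sigma\,\Delta(\Ext(L,\sigma),\Un_\ell)\le2^{-t},
\]
where the seed $\sigma$ is uniform on $\{0,1\}^d$.
\end{definition}

This is a strong extractor in the usual terminology.

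\begin{proposition}\label{prop:ext}
There is a positive integer $C$ such that, for all integers $t\ge\log k'$ and
$\ell\le k'/2$, there are polynomial-time $(\ell,t)$-extractors of the
following two kinds, provided in each case that $\ell\ge2d$.
\begin{enumerate}
\item[(a)] The seed length is $d=Ct$ \cite{guv09}.
\item[(b)] The seed length is $d=Ct^3$, and $\Ext(\cdot,\sigma)$ is linear over
$\mathbf{F}_2$ for each $\sigma$ \cite{rrv02} (see also \cite{cds12}).
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:biw}\cite{biw06}
For every $\eta\in(0,1]$ there are positive integers $c,a_0$ and
$\gamma_0\in(0,1]$ with the following property. For each $a\ge a_0$ there is a
polynomial-time map $\IExt$ from $(\{0,1\}^a)^c$ to
$\lfloor\gamma_0a\rfloor$ bits whose output is within $2^{-\gamma_0a}$ of
uniform whenever its $c$ arguments are independent and each has min-entropy at
least $\eta a$.
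\end{proposition}

\section{Secure multiplex coding with functions chosen by Eve}\label{sec3}
\subsection{Privacy amplification theorem for a fixed bijection}
\begin{definition}
A function $f$ on $\{0,1\}^k$ is a \emph{one-pass function with memory $r$} if
it is computed as
\[
w_i=g_i(w_{i-1},s_i)\quad(1\le i\le k),\qquad f(s)=w_k,
\]
where $w_0$ is a constant, the maps $g_i$ are arbitrary, and each state $w_i$
lies in a set of at most $2^r$ elements. The class of these functions is
denoted by $\mathcal{O}_r$. A \emph{backward} one-pass function reads the bits
in the opposite order. For a distribution $P_S$ on $\{0,1\}^k$, put
\[
\Delta_r(P_S)=\max_{f\in\mathcal{O}_r}\Delta(f(S),f(\Un_k)).
\]
\end{definition}

The class $\mathcal{O}_r$ contains every collection of at most $r$ bits and
every linear map to $r$ bits. If $S$ is a concatenation of messages $S_i$ of at
most $m$ bits each, it also contains every sum $\sum_if_i(S_i)$ of arbitrary
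functions with values in a group of order at most $2^{r-m}$. Note that
$\Delta_r$ is convex, and 1-Lipschitz with respect to the total variation
distance.

\begin{theorem}\label{thm:pa}
For every $\eta\in(0,1]$ there are an integer $c$ and $\gamma>0$ with the
following property. Let $a,k$ be positive integers, put $\ell=ca$, assume
$k\ge6\ell$, and put
\[
k'=k-2\ell,\qquad\delta=k^2\,2^{-\gamma a^2/k}.
\]
There is a bijection $\Phi$ of $\{0,1\}^k$, computed and inverted
deterministically in time polynomial in $k$, such that the following hold for
every $r\ge0$.
\begin{enumerate}
\item[(a)] Let $B=(B_0,B_1,\ldots,B_{2c})$ consist of independent pieces, where
$B_0$ has $k'$ bits and the others have $a$ bits each. If
$H_\infty(B_0)\ge r+4\ell$ and $H_\infty(B_i)\ge\eta a$ for $i\ge1$, then
$\Delta_r(P_{\Phi(B)})\le\delta$.
\item[(b)] Let $M$ on $\{0,1\}^{k'}$ satisfy $H_\infty(M)\ge r+4\ell$, and let
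$(B_0,\ldots,B_{2c})=\Phi^{-1}(M,\Un_{2\ell})$. Then every backward one-pass
function $f$ with memory $r$ satisfies
\[
\Delta\bigl((f(B_0),B_1,\ldots,B_{2c}),\,(f(\Un_{k'}),\Un_{2\ell})\bigr)\le\delta.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Section \ref{sec:feistel}. \qed

For a target error $\delta$, the entropy given up is thus
$O(\ell)=O(\sqrt{k\log(k/\delta)})$. The map $\Phi$ depends only on $\eta$, $a$
and $k$. It can therefore be attached to any $2c+1$ channel codes used
independently, and the following bound applies.

\begin{corollary}\label{cor:pa}
Let the pairs $(B_i,\tilde Z_i)$, $0\le i\le2c$, be independent, with $B_i$ of
the lengths above. Put $\tilde Z=(\tilde Z_0,\ldots,\tilde Z_{2c})$,
$\lambda_0=r+4\ell$, and $\lambda_i=\eta a$ for $i\ge1$. If $\lambda_0\le k'$,
then
\[
\mathbf{E}_z\Delta_r(P_{\Phi(B)|\tilde Z=z})\le\delta+
\sum_{i=0}^{2c}\Pr\bigl[P_{B_i|\tilde Z_i}(B_i|\tilde Z_i)>2^{-\lambda_i}\bigr].
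\]
\end{corollary}

\noindent\emph{Proof.}
Given $\tilde Z=z$, the pieces are independent. Let $\pi_i(z)$ be the total
mass of the atoms of $P_{B_i|\tilde Z_i=z_i}$ that exceed $2^{-\lambda_i}$.
Since $\lambda_i$ is at most the length of $B_i$, the excess can be moved to
other atoms. This gives a distribution of min-entropy at least $\lambda_i$
within distance $\pi_i(z)$. Theorem \ref{thm:pa}(a), applied to the product of
these distributions, yields
$\Delta_r(P_{\Phi(B)|\tilde Z=z})\le\delta+\sum_i\pi_i(z)$. Now average over
$z$. \qed

\subsection{Capacity region}
The string $S$ is now the concatenation of all the secret messages. Their
number plays no role and may be as large as $k$.

\begin{definition}\label{def:ach}
The \emph{leakage with memory $r$} of a code is
\begin{equation}
\Lambda_r=\mathbf{E}_z\max_{f\in\mathcal{O}_r}
D\bigl(P_{f(S)|Z^n=z}\,\big\|\,P_{f(S)}\bigr).\label{eq:leak}
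\end{equation}
A triple $(R_1,R_e,R_0)$ is \emph{achievable} if there are a sequence of codes
with vanishing error probability and integers $r=r(n)\le k$ such that
$\Lambda_r\to0$, $\liminf k/n\ge R_1$, $\liminf k_0/n\ge R_0$ and
$\liminf r/n\ge R_e$. The capacity region is the closure of the set of
achievable triples.
\end{definition}

The maximum in Eq.\ (\ref{eq:leak}) is inside the expectation, so $f$ may
depend on $z$ in any way. In particular, $I(f(S);Z^n)\le\Lambda_r$ for every
fixed $f\in\mathcal{O}_r$. The likelihood ratios in Eq.\ (\ref{eq:leak}) are at
most $2^k$, and $x\log x\le(k+2)\max[x-1,0]$ for $0\le x\le2^k$. Hence
\begin{equation}
\Lambda_r\le(k+2)\,\mathbf{E}_z\Delta_r(P_{S|Z^n=z}).\label{eq:kl}
\end{equation}

\begin{theorem}\label{thm:main}
The capacity region of Definition \ref{def:ach} is $\mathcal{R}$. Moreover, let
$(R_1,R_e,R_0)\in\mathcal{R}$ with $R_e>0$, and let $\epsilon>0$. There is
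$\tau>0$ such that for all large $n$ there are a code, encoded and decoded in
time polynomial in $n$, and integers $r$, $k'$ with
\begin{align*}
k&\ge n(R_1-\epsilon),& k_0&\ge n(R_0-\epsilon),\\
r&\ge n(R_e-\epsilon),& k'&\ge k-\epsilon n,
\end{align*}
for which both of the following hold.
\begin{enumerate}
\item[(a)] For uniform $S$, the error probability and $\Lambda_r$ are at most
$2^{-\tau n}$.
\item[(b)] Let $S=(M,\Un_{k-k'})$, where $M$ has any distribution on
$\{0,1\}^{k'}$ with $H_\infty(M)\ge k'-r+v$ for some $v\ge0$. Let $E$ be
uniform and independent of $S$. Then the error probability is at most
$2^{-\tau n}$, the distribution of $Z^n$ is within $2^{-\tau n}$ of that under
uniform $S$, and
\[
I(f(M);Z^n)\le2^{-\tau n}
\]
for every function $f$ with at most $2^v$ values.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.}
For the converse, let $f$ give the first $r$ bits of $S$. Then
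$H(S|Z^n)\ge H(f(S)|Z^n)\ge r-\Lambda_r$, so every achievable triple is in
$\mathcal{R}$. The triples of $\mathcal{R}$ with $R_e=0$ follow from
Theorem \ref{thm:ck} with $r=0$. It remains to construct the codes. We may
assume that $\epsilon$ is small, and it suffices to prove the claim with
$O(\epsilon)$ in place of $\epsilon$. In this proof the constants in $O(\cdot)$
depend only on the channel. Those in $\Omega(\cdot)$ may also depend on the
triple and on $\epsilon$.

\emph{Inner code.}
Take $\mu$ from Proposition \ref{prop:ecc}(a). We use a code of a fixed large
length $b$, with a secret message $A$ of $\kappa$ bits and a common message of
$\kappa_0$ bits. Let $Q$ be the pair of $Z^b$ and that common message, and put
$\theta=H(A|Q)/\kappa$. By Theorem \ref{thm:ck} and Fano's inequality, we can
choose this code with error probability at most $\mu/2$ and
\begin{gather*}
\kappa\ge b(R_1-\epsilon),\quad\kappa_0\ge b(R_0-\epsilon),\quad
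\kappa+\kappa_0=O(b),\\
\theta\kappa\ge b(R_e-\epsilon),\qquad\log(\kappa+1)+4\le\epsilon\kappa.
\end{gather*}
If $R_0=0$ we take $\kappa_0=0$. By continuity we may take the transition
probabilities of the encoder to be dyadic. The inner code is a finite object
that does not depend on $n$. Since $R_e>0$ and $\epsilon$ is small, we have
$16\epsilon\le\theta\le1$.

\emph{Transmitter and receivers.}
Apply Theorem \ref{thm:pa} with $\eta=\theta/2$. For a large integer $N$, put
\begin{gather*}
k=N\kappa,\qquad k_0=N\kappa_0,\\
a=\kappa\lfloor\epsilon N/(2c)\rfloor,\qquad
r=\lfloor(\theta-8\epsilon)k\rfloor.
\end{gather*}
Then $k-k'=2\ell\le\epsilon k$ and $\delta=2^{-\Omega(N)}$. It follows that
\begin{equation}
(\theta-3\epsilon)k'\ge(\theta-4\epsilon)k\ge(\theta-6\epsilon)k+4\ell.
\label{eq:slack}
\end{equation}

Alice computes $B=(B_0,\ldots,B_{2c})=\Phi^{-1}(S)$. She cuts each of $B$ and
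$E$ into $N$ symbols, and sends them by $N$ independent uses of the inner code.
Each piece $B_i$ occupies a whole number $N_i=\Omega(N)$ of inner blocks. She
then sends $\chk(B_0),\ldots,\chk(B_{2c})$ and $\chk(E)$ to Bob, and $\chk(E)$
to Eve, by the codes of Proposition \ref{prop:ecc}(b). Bob's channel has
positive capacity, and so does Eve's if $R_0>0$. The total length is at most
$Nb(1+O(\epsilon))$. Given $n$, we take the largest $N$ for which this bound is
at most $n$, and pad with a fixed letter. The parameters $k,k_0,r,k'$ are then
as claimed.

The receivers decode the inner blocks and correct the results with the check
bits, and Bob applies $\Phi$. They succeed if the check bits arrive correctly
and, in each piece, at most a fraction $\mu$ of the inner blocks is decoded
wrongly by either receiver. For uniform $S$ the inner blocks are independent,
so Hoeffding's inequality bounds the error probability by $2^{-\Omega(n)}$.

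\emph{Proof of (a).}
Let $\mathbf{Q}_i$ be the list of the variables $Q$ of the inner blocks of
$B_i$, and put $\tilde Z_i=(\mathbf{Q}_i,\chk(B_i))$. The tuple $\tilde Z$
contains $E$, so $Z^n$ is obtained from $\tilde Z$ through a fixed channel. By
the convexity of $\Delta_r$, we may give $\tilde Z$ to Eve. Since $B$ is
uniform, the pairs $(B_i,\tilde Z_i)$ are independent.

The variable $-\log P(B_i|\mathbf{Q}_i)$ is a sum of $N_i$ bounded i.i.d.\
terms of mean $\theta\kappa$. It is therefore at least
$(\theta-\epsilon)N_i\kappa$, except with probability $2^{-\Omega(n)}$. Since
$\chk(B_i)$ has at most $\epsilon N_i\kappa$ bits, we also have
$P(\chk(B_i)|\mathbf{Q}_i)\ge2^{-2\epsilon N_i\kappa}$, except with probability
$2^{-\epsilon N_i\kappa}$. Dividing the first conditional probability by the
second gives
\begin{equation}
\Pr\bigl[P(B_i|\tilde Z_i)>2^{-(\theta-3\epsilon)N_i\kappa}\bigr]
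\le2^{-\Omega(n)}.\label{eq:spectrum}
\end{equation}
For $i\ge1$ we have $(\theta-3\epsilon)N_i\kappa\ge\eta a$. For $i=0$ this
quantity is at least $r+4\ell$ by Eq.\ (\ref{eq:slack}). Corollary
\ref{cor:pa} and Eq.\ (\ref{eq:kl}) now give $\Lambda_r\le2^{-\Omega(n)}$.

\emph{Proof of (b).}
We prove the first two assertions under the weaker assumption
\begin{equation}
H_\infty(M)\ge k'-(\theta-7\epsilon)k.\label{eq:weak}
\end{equation}
Put $r^*=(1-\theta+3\epsilon)k'+\kappa$. By Eqs.\ (\ref{eq:slack}) and
(\ref{eq:weak}), we have $H_\infty(M)\ge r^*+4\ell$ once
$\epsilon k\ge\kappa$. Thus Theorem \ref{thm:pa}(b) applies with memory $r^*$.

First fix $E$, the randomness of the inner encoders, and the channel noise, the
latter regarded as a random map from inputs to outputs. The number of wrongly
decoded inner blocks of $B_0$ is then a backward one-pass function of $B_0$
with memory $\kappa+\log(N+1)\le r^*$. The corresponding numbers for the other
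pieces are functions of $B_1,\ldots,B_{2c}$. Hence the joint distribution of
all these numbers is within $\delta$ of that under uniform $S$, and the error
probability is $2^{-\Omega(n)}$.

Next we simulate Eve's channel in one pass. Since $A$ has full support,
Proposition \ref{prop:sfrl} lets us realize the channel from the $j$-th symbol
$A_j$ of $B_0$ to the $j$-th entry of $\mathbf{Q}_0$ as
$Q_j=\zeta(A_j,\Gamma_j)$. Here the $\Gamma_j$ are i.i.d.\ and independent of
$B$. For uniform $A_j$ we have
\begin{equation}
H(Q_j|\Gamma_j)\le(1-\theta+\epsilon)\kappa.\label{eq:sim}
\end{equation}
Fix the $\Gamma_j$, and let $q_j$ be the distribution of
$\zeta(\Un_\kappa,\Gamma_j)$. Consider the program that reads $B_0$ backward
and stores the incomplete current symbol, the partial value of the linear map
$\chk(B_0)$, and the list of the $Q_j$ computed so far. It enters an absorbing
failure state as soon as
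\[
\sum_j-\log q_j(Q_j)>(1-\theta+2\epsilon)k',
\]
where the sum is over the list. At any time at most
$2^{(1-\theta+2\epsilon)k'}$ lists avoid failure, so the program has memory
$r^*$. Unless it fails, it outputs $\tilde Z_0$.

For uniform $B_0$ and random $\Gamma_j$, the terms $-\log q_j(Q_j)$ are
nonnegative, bounded and i.i.d., with the mean in Eq.\ (\ref{eq:sim}). The
failure probability is then $2^{-\Omega(n)}$. Apply Theorem \ref{thm:pa}(b) for
each value of the $\Gamma_j$ and average. The joint distribution of the output
and $B_1,\ldots,B_{2c}$ is within $\delta$ of that under uniform $S$. In
particular, failure still has probability $2^{-\Omega(n)}$. Hence the
distribution of $(\tilde Z_0,B_1,\ldots,B_{2c})$ is within $2^{-\Omega(n)}$ of
that under uniform $S$. The same follows for $Z^n$, which is obtained from this
tuple through a fixed channel. All these bounds are uniform over the
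distributions satisfying Eq.\ (\ref{eq:weak}).

Finally, let $M$ and $f$ be as in (b). The values of $f(M)$ that have
probability below $2^{-v-\epsilon k}$ have total probability at most
$2^{-\epsilon k}$. Given any other value, $M$ has min-entropy at least
$k'-r-\epsilon k$, so Eq.\ (\ref{eq:weak}) holds conditionally. Therefore
$P_{f(M),Z^n}$ is within $\delta'=2^{-\Omega(n)}$ of $P_{f(M)}\times P_{Z^n}$.
The continuity of entropy gives
\[
I(f(M);Z^n)\le\delta'(k+n\log|\mathcal{Z}|)+h_2(\delta')=2^{-\Omega(n)},
\]
where $\mathcal{Z}$ is Eve's alphabet. \qed

\begin{remark}
Every collection $S_{\mathcal{I}}$ of $m$ bits satisfies
$H(S_{\mathcal{I}}|Z^n)\ge\min[m,r]-2^{-\tau n}$, as we see by discarding all
but $r$ of its bits when $m>r$. So Theorem \ref{thm:main} achieves the region
of \cite{mh11} with a code that does not depend on how $S$ is divided into
messages. The bijection uses no randomness. If the inner encoder is
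deterministic, so is the whole encoder.
\end{remark}

\begin{remark}
Divide a uniform $S$ into $T\le\tau n/4$ messages, which permits messages of a
sufficiently large constant length. After seeing $z$, let Eve open messages one
at a time, adaptively and in any order, up to $r$ bits in total. The event that
she opens exactly the collection $\mathcal{I}$ and obtains a transcript in a
given set is determined by $S_{\mathcal{I}}$. Hence her transcript is within
$2^T\Delta_r(P_{S|Z^n=z})$ of the one she would obtain from a fresh uniform
string. By Pinsker's inequality, the mean of this bound is at most
$2^{-\tau n/4}$.
\end{remark}

\begin{remark}
Some restriction on $f$ is necessary in Eq.\ (\ref{eq:leak}). If the leakage
vanished for arbitrary one-bit functions chosen after $z$, then $P_{S|Z^n=z}$
would be close to uniform in total variation on average. This would force
$H(S|Z^n)=k-o(n)$, which is impossible above the secrecy capacity.
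\end{remark}

\subsection{Affine encoders}
Suppose that $Y=X$ is binary, that $Z$ is $X$ erased with probability
$p\in(0,1)$, and that there is no common message. Then
$(1,p,0)\in\mathcal{R}$. Call an encoder \emph{affine} if $X^n$ is an affine
function over $\mathbf{F}_2$ of $S$ and of independent uniform dummy bits. This
covers every realization of the linear bijection of \cite{mh11} followed by a
binary linear code.

\begin{theorem}\label{thm:affine}
On this channel, consider affine encoders with vanishing error probability and
$k/n\to R_1>p$. Then $\liminf\Lambda_1\ge1-p/R_1$. Suppose further that
$r\le k$, that $r/n\to R_e$, and that the leakage (\ref{eq:leak}) tends to zero
when $f$ is restricted to collections of at most $r$ bits. Then
\[
R_e\le p/2\quad\mbox{and}\quad R_1h_2\bigl(R_e/(2R_1)\bigr)\le p.
\]
\end{theorem}

\noindent\emph{Proof.}
Given $Z^n=z$, the string $S$ is uniform on an affine subspace, say of
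dimension $\nu(z)$. By Fano's inequality,
\[
\mathbf{E}_z\nu(z)\le H(X^n|Z^n)+H(S|X^n)\le pn+o(n).
\]
Let $\mathcal{C}_z$ be the space of vectors $u$ for which $u\cdot S$ is
constant given $z$. Its dimension is $k-\nu(z)$. If $\nu(z)<k$, Eve knows a
nonzero parity. This is a function in $\mathcal{O}_1$ with divergence one, so
Markov's inequality gives the first claim.

If $\mathcal{C}_z$ has a nonzero vector of weight at most $r$, the bits on its
support have divergence at least one. Under the further assumption, this has
probability $o(1)$. Hence there is $z$ such that $\nu=\nu(z)\le pn+o(n)$ and
$\mathcal{C}_z$ has minimum distance greater than $r$. The Hamming bound
$\binom{k}{\lfloor r/2\rfloor}\le2^\nu$ gives the second inequality.

For the first inequality, fix $j\ge1$. For large $n$ we can choose $\nu+j$
coordinates, and $\mathcal{C}_z$ has a $j$-dimensional subspace supported on
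them. The average weight of its nonzero vectors is at most
$(\nu+j)2^{j-1}/(2^j-1)$, and this exceeds $r$. Let $n\to\infty$ and then
$j\to\infty$. \qed

For $R_1=1$, the second inequality shows that affine encoders achieve only a
vanishing fraction of the optimum $R_e=p$ as $p\to0$. Projections of a random
linear bijection are two-universal \cite{mh11}. So two-universality of a
publicly chosen bijection does not suffice for Theorem \ref{thm:main}(a).

\section{Maps whose outputs look uniform in one pass}\label{sec4}
We give two constructions. The first proves Theorem \ref{thm:pa}, and the
second allows an arbitrary reading order. Both use the following standard
observation.

\begin{lemma}\label{lem:side}
Let $\Ext$ be an $(\ell,t)$-extractor with $t\le\ell$, and let
$H_\infty(L)\ge v+3\ell$. Let $W$ and $\tilde L\in\{0,1\}^{k'}$ be functions of
$L$ that together determine $L$, where $W$ has at most $2^v$ values. Let
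$e(w,\sigma)$ be the distance from uniform of $\Ext(\tilde L,\sigma)$ given
$W=w$. Then $\mathbf{E}\,e(W,\Un_d)\le2^{1-t}$.
\end{lemma}

\noindent\emph{Proof.}
The values $w$ of probability below $2^{-v-t}$ have total probability at most
$2^{-t}$. Given any other $w$, the variable $L$ has min-entropy at least
$3\ell-t\ge2\ell$. So does $\tilde L$, which is then an injective function of
$L$. \qed

\subsection{A Feistel network that supplies its own seeds}\label{sec:feistel}
Take $c,a_0,\gamma_0$ from Proposition \ref{prop:biw}, and put
$\gamma=\min[\gamma_0/(2C),1/a_0]$. If $\delta\ge1$, the identity map proves
Theorem \ref{thm:pa}, so assume $\gamma a^2/k>2\log k$. Then $a\ge a_0$. Put
\[
t=\lceil\gamma a^2/k\rceil,\qquad d=Ct,\qquad J=\lceil k'/\ell\rceil.
\]
We have $\log k\le t\le2\gamma a^2/k$ and $5\le J+1\le k/a$. Therefore
\[
(J+1)d\le\gamma_0a,\qquad t\le\gamma_0a\le\ell,\qquad2d\le\ell.
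\]
Thus $\IExt$ supplies $J+1$ seeds of $d$ bits with error at most $2^{-t}$, and
Proposition \ref{prop:ext}(a) supplies an $(\ell,t)$-extractor $\Ext$ on $k'$
bits.

Divide a string $x$ of $k'$ bits into $J$ consecutive blocks of length at most
$\ell$, and let $x^{[j]}$ be $x$ with its $j$-th block set to zero. The $j$-th
\emph{round} with seed $\sigma_j$ adds $\Ext(x^{[j]},\sigma_j)$, truncated if
necessary, to the $j$-th block modulo 2. It does not change $x^{[j]}$, so it is
its own inverse. Let $F_\sigma$ apply the rounds $1,\ldots,J$ in this order.
Then $F_\sigma^{-1}$ applies the same rounds in the opposite order.

\begin{lemma}\label{lem:feistel}
Let $L$ on $\{0,1\}^{k'}$ satisfy $H_\infty(L)\ge r+4\ell$, and let $f$ be a
one-pass function with memory $r$. For independent uniform seeds,
\[
\mathbf{E}_\sigma\,\Delta\bigl(f(F_\sigma(L)),f(\Un_{k'})\bigr)\le J\,2^{1-t}.
\]
The same bound holds for $F_\sigma^{-1}$ when $f$ is backward.
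\end{lemma}

\noindent\emph{Proof.}
Fix the seeds, and let $M_1,\ldots,M_J$ be the blocks of $F_\sigma(L)$. Let
$W_j$ be the state of $f$ after reading $M_1,\ldots,M_j$, and let $W_j^*$ be
the corresponding state for a uniform input. Since $W_j$ is a fixed function of
$(W_{j-1},M_j)$, we have
\begin{equation}
\Delta(W_j,W_j^*)\le\Delta(W_{j-1},W_{j-1}^*)+\beta_j,\label{eq:hybrid}
\end{equation}
where $\beta_j=\Delta((W_{j-1},M_j),(W_{j-1},\Un))$ and $\Un$ has the length of
$M_j$.

Let $L_{j-1}$ be the string after $j-1$ rounds. It depends only on $L$ and
$\sigma_1,\ldots,\sigma_{j-1}$. It has the same min-entropy as $L$, because the
rounds are bijections. Its first $j-1$ blocks are already
$M_1,\ldots,M_{j-1}$, so it determines $W_{j-1}$. Apply Lemma \ref{lem:side} to
$L_{j-1}$ with $v=r+\ell$ and $\tilde L=L_{j-1}^{[j]}$, where $W$ is the pair
of $W_{j-1}$ and the $j$-th block of $L_{j-1}$. Given $W$, the block $M_j$ is a
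constant plus the truncated output of the extractor. Hence the average of
$\beta_j$ over $\sigma_j$ is at most $2^{1-t}$. Summing
Eq.\ (\ref{eq:hybrid}) over $j$ proves the first claim.

The inverse completes the blocks in the order $J,\ldots,1$. A backward function
reads them in this same order, so the same proof applies. \qed

We now define $\Phi$. Write its input as $(B_0,B',B'')$, where
$B'=(B_1,\ldots,B_c)$ and $B''=(B_{c+1},\ldots,B_{2c})$ have $\ell$ bits each.
Let $\sigma=(\sigma_1,\ldots,\sigma_{J+1})$ be the first $(J+1)d$ bits of
$\IExt(B'')$. For a string $x$ of $\ell$ bits, let $\sigma^*(x)$ be the first
$d$ bits of $\IExt(x)$. Put
\begin{align}
M&=F_\sigma(B_0),\label{eq:phi1}\\
M_{J+1}&=B'\oplus\Ext(M,\sigma_{J+1}),\label{eq:phi2}\\
M_{J+2}&=B''\oplus\Ext(M,\sigma^*(M_{J+1})),\label{eq:phi3}
\end{align}
and $\Phi(B_0,B',B'')=(M,M_{J+1},M_{J+2})$. To invert $\Phi$, recover $B''$
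from Eq.\ (\ref{eq:phi3}), compute $\sigma$, and then recover $B'$ and $B_0$
from Eqs.\ (\ref{eq:phi2}) and (\ref{eq:phi1}). Both directions take polynomial
time.

\smallskip
\noindent\emph{Proof of Theorem \ref{thm:pa}(a).}
Fix $f\in\mathcal{O}_r$. Define $W_j$, $W_j^*$ and $\beta_j$ as above for
$j\le J+2$, now with respect to the randomness of all of $B$.
Eq.\ (\ref{eq:hybrid}) remains valid. The seeds $\sigma$ are independent of
$(B_0,B')$ and within $2^{-t}$ of uniform. By Lemma \ref{lem:feistel} and
convexity,
\[
\Delta(W_J,W_J^*)\le(2J+1)2^{-t}.
\]

Put $K=\Ext(M,\sigma_{J+1})$. For fixed $\sigma_1,\ldots,\sigma_J$, the string
$M$ has the min-entropy of $B_0$. Apply Lemma \ref{lem:side} with
$L=\tilde L=M$ and $W=W_J$. It shows that the distance between $(W_J,K)$ and
$(W_J,\Un_\ell)$ for fixed seeds has average at most $2^{1-t}$ over uniform
seeds. Over the actual seeds, the average is at most $3\cdot2^{-t}$. Adding the
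independent string $B'$ to the second component does not increase the distance.
Hence $\beta_{J+1}\le3\cdot2^{-t}$.

In the last round the seed is computed from $M_{J+1}$, which depends on $M$. We
remove this dependence by conditioning on $K$. Fix $B''$, and hence $\sigma$.
Then $H_\infty(M)\ge r+4\ell$, the string $B'$ is independent of $M$, and
$W=(W_J,K)$ is a function of $M$ with at most $2^{r+\ell}$ values. Let $e$ be
the function of Lemma \ref{lem:side} for this $W$ and $L=\tilde L=M$.

Given $W=w$, the string $M_{J+1}=B'\oplus K$ is a fixed translate of $B'$. It
is therefore independent of $M$, and it consists of $c$ independent pieces of
min-entropy at least $\eta a$. So $\sigma^*(M_{J+1})$ is within $2^{-t}$ of
uniform given $W=w$. Given $W=w$ and $M_{J+1}=x$, the block $M_{J+2}$ is at
distance $e(w,\sigma^*(x))$ from uniform, and $W_{J+1}$ is determined. Thus the
distance defining $\beta_{J+2}$, conditioned on $B''$, is at most
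\[
\mathbf{E}\,e(W,\sigma^*(M_{J+1}))\le\mathbf{E}\,e(W,\Un_d)+2^{-t}
\le3\cdot2^{-t}.
\]
Averaging over $B''$ gives $\beta_{J+2}\le3\cdot2^{-t}$. By
Eq.\ (\ref{eq:hybrid}),
\[
\Delta(f(\Phi(B)),f(\Un_k))\le(2J+7)2^{-t}\le\delta.
\]
\qed

\smallskip
\noindent\emph{Proof of Theorem \ref{thm:pa}(b).}
For each fixed $M$, Eqs.\ (\ref{eq:phi2}) and (\ref{eq:phi3}) define a
bijection between $(B',B'')$ and $(M_{J+1},M_{J+2})$. The latter pair is
uniform and independent of $M$, and hence so is the former. In particular,
$\sigma$ is within $2^{-t}$ of uniform. Since $B_0=F_\sigma^{-1}(M)$, the
distance in question is the average over $B''$ of
$\Delta(f(F_\sigma^{-1}(M)),f(\Un_{k'}))$. By Lemma \ref{lem:feistel}, it is at
most $(2J+1)2^{-t}\le\delta$. \qed

\subsection{Reading the messages in an arbitrary order}
Let $S$ consist of $T$ messages of $m$ bits. A \emph{read-once function with
memory $r$} is computed in $T$ steps from a constant initial state, with at
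most $2^r$ possible states after each step. In each step the current state
selects a message, and the next state is an arbitrary function of the current
state and that message. On no input is a message selected twice. The value of
the function is the last state.

To hide these functions we use the generator of \cite{nz96} with a linear
extractor, and invert it by linear algebra as in \cite{cds12}. Unlike $\Phi$,
this map needs dummy bits.

\begin{theorem}\label{thm:order}
Let $(R_1,R_e,R_0)\in\mathcal{R}$ and $0<\epsilon<R_e$, and let $m=m(n)$
satisfy $\log^5n\le m=o(n)$. For all large $n$ there is a polynomial-time code
for $T$ independent uniform messages of $m$ bits, with $Tm\ge n(R_1-\epsilon)$
and $k_0\ge n(R_0-\epsilon)$, that has the following property. Its error
probability, and its leakage (\ref{eq:leak}) with the maximum taken over all
read-once functions with memory $n(R_e-\epsilon)$, are at most
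$2^{-m^{1/4}/2}$.
\end{theorem}

\noindent\emph{Proof.}
We transmit $B=(B_0,B',B'')$ as in the proof of Theorem \ref{thm:main}, with
the same $k$, $k'$, $a$ and $r$, and change only the map from $S$ to $B$. Put
$t=\lceil m^{1/4}\rceil$ and $T=\lfloor k'/m\rfloor-2$. Proposition
\ref{prop:ext}(b) gives a linear $(m,t)$-extractor with $d=O(m^{3/4})$. Since
$Td=o(n)$, we can take seeds $\sigma_1,\ldots,\sigma_T$ from $\IExt(B'')$. Put
\[
G_\sigma(x)=(\Ext(x,\sigma_1),\ldots,\Ext(x,\sigma_T)).
\]
Alice draws $B'$ and $B''$ uniformly. If the linear map $G_\sigma$ is onto, she
draws $B_0$ uniformly from $G_\sigma^{-1}(S)$. Otherwise she draws $B_0$
uniformly from $\{0,1\}^{k'}$. In both cases $B_0$ is uniform given
$(B',B'')$, so $B$ is uniform. Bob decodes $B$ and outputs
$\hat S=G_\sigma(B_0)$.

Apply Lemma \ref{lem:side} for each $j\le T$, with $\ell=m$, with
$L=\tilde L$ uniform, and with $W$ the first $j-1$ outputs. For uniform seeds
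this gives
$\mathbf{E}_\sigma\Delta(G_\sigma(\Un_{k'}),\Un_{Tm})\le T2^{1-t}$. A linear
map that is not onto has distance at least $1/2$. Therefore
\begin{equation}
\Pr[\hat S\ne S]\le T2^{2-t}+2^{-\Omega(n)}.\label{eq:onto}
\end{equation}

Now let $H_\infty(L)\ge r+3m$, let the seeds be uniform and independent of $L$,
and run a read-once function $f$ with memory $r$ on $G_\sigma(L)$. The index
selected at step $j$ is new, and it is determined by $L$ and the seeds already
used. Its seed is thus uniform and independent of them. The distribution of the
states is consequently unchanged if we let step $j$ use the seed $\sigma_j$.
After this change, fix $\sigma_1,\ldots,\sigma_{j-1}$ and apply Lemma
\ref{lem:side} with $\tilde L=L$ and $W=W_{j-1}$. This gives
$\beta_j\le2^{1-t}$. On a uniform input each selected message is uniform given
the current state, so Eq.\ (\ref{eq:hybrid}) holds. Hence
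\[
\Delta(f(G_\sigma(L)),f(\Un_{Tm}))\le T2^{1-t}.
\]

Given $\tilde Z=z$, the pieces of $B$ are independent. By
Eqs.\ (\ref{eq:slack}) and (\ref{eq:spectrum}) and the proof of Corollary
\ref{cor:pa}, we may replace $B_0$ by a source of min-entropy at least $r+3m$,
and the seeds by independent uniform ones. The cost does not depend on $f$, and
its mean over $z$ is $2^{-\Omega(n)}$. Replacing $\hat S$ by $S$ costs at most
$\Pr[\hat S\ne S|\tilde Z=z]$, whose mean is bounded in
Eq.\ (\ref{eq:onto}). As in Eq.\ (\ref{eq:kl}), the leakage is at most
$O(n^2)(2^{-t}+2^{-\Omega(n)})$, and the error probability obeys the same
bound. This is at most $2^{-t/2}$ for large $n$, because $t\ge\log^{5/4}n$ and
$t=o(n)$. Rescaling $\epsilon$ completes the proof. \qed

\section{Conclusion}\label{sec5}
The equivocation of the BCC can protect much more than a fixed list of
collections of messages. With one explicit bijection and no loss in the
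capacity region, it protects every one-pass function of uniform messages whose
memory is below the equivocation, even if Eve chooses the function after the
transmission. Given a short uniform final segment, the same code protects every
function of the other bits that is fixed in advance, within the min-entropy
budget of Theorem \ref{thm:main}(b).

Our leakage exponent is positive, but we do not claim that it matches the
random coding exponent of \cite{mh11}. The constants in the running time depend
on $\epsilon$ through the inner code. We have not obtained an explicit code
with the optimal threshold for functions that read single bits in an arbitrary
order, or that make several passes.

\end{document}
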